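\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfd}{\mathbf{d}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfU}{\mathbf{U}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lsrb}{\lambda_{\mathrm{SRB}}}
\newcommand{\lp}{\lambda_{\perp}}
\newcommand{\htop}{h_{\mathrm{top}}}
\newcommand{\eps}{\varepsilon}

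\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Synchronization of Noisy Oscillators by Discrete Couplings below the Contraction Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study identical noisy oscillators whose discrete couplings are too weak to make the network contracting. The oscillators are $C^\infty$ and have a compact trapping region, but no hyperbolicity is assumed. The coupling acts equally on all coordinates, and each oscillator receives its own nondegenerate Gaussian noise of intensity $\sigma\to0$. Let $c$ be the contraction rate of the coupling, $\lmax$ the supremum of the Lyapunov exponents of invariant measures, and $\lsrb$ the same supremum for SRB measures (zero if there are none). For every periodically forced planar oscillator and every autonomous three-dimensional one, we prove the following. If $c>\max(\lsrb,\lmax/2)$, then the synchronization error, from the worst synchronized initial state and over polynomially long times, scales with $\sigma$ with the exact exponent $\min(1,c/\lmax)$. If $c<\lsrb$, the exponent is zero. The factor $1/2$ cannot be lowered, even for planar systems without chaos. The first statement holds in every dimension with the topological entropy in place of $\lsrb$. For the linearized network, we also obtain the exact threshold for mean square synchronization when ergodic measures have at most one unstable direction.
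\end{abstract}

\section{Introduction}

Contraction theory deduces the stability of a nonlinear system from the uniform decay of infinitesimal displacements \cite{LS98}. Its stochastic version bounds the mean square distance between trajectories driven by independent noises \cite{PTS09}. Pham \cite{Pha08} extended it to hybrid resetting systems and applied it to oscillators that interact at discrete instants. Suppose that the flow expands distances at rate at most $|\lambda|$ during a dwell-time $\tau$, and that each interaction multiplies squared transverse distances by at most $\beta$. Then the condition
\begin{equation}\label{eq:pham}
\beta<e^{-2|\lambda|\tau}
\end{equation}
guarantees a synchronization error of the order of the noise intensity $\sigma$.

Condition (\ref{eq:pham}) cannot be improved if only the rate $|\lambda|$ is known. It does not say how strong the coupling must be for a \emph{given} oscillator, or how large the error is when the coupling is weaker. Later bounds in state-dependent metrics \cite{PS13,DCH15} still require uniform contraction of the noise-free system, and the criteria of \cite{KLS26} concern a common noise.

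Synchronization theory offers a different criterion: the coupling should beat the Lyapunov exponent of a typical trajectory \cite{FY83,PC98}. Without noise, and when the attractor has a Sinai--Ruelle--Bowen (SRB) measure, this leads to attraction of a set of positive volume, whereas asymptotic stability involves the exponents of all invariant measures \cite{ABS96}. Between the two thresholds lies the \emph{bubbling} regime, in which weak noise causes large bursts. Power laws for this regime have been obtained from simple maps, multiplicative noise models and simulations \cite{PG91,VHO96,TK01}, and practical criteria are still being compared numerically \cite{Bub25}. We know of no theorem that gives the size of the error in this regime for general smooth oscillators.

This paper provides one. Write $\beta=e^{-2c}$, measure exponents per dwell-time, and put $\theta=\min(1,c/\lmax)$. The \emph{synchronization exponent} $\Theta$ is the supremum of the $s$ for which, from every synchronized initial state in a trapping region, the error stays below $\sigma^s$ for a polynomially long time, except with polynomially small probability. We assume $C^\infty$ oscillators, a coupling that acts equally on all coordinates, and nondegenerate Gaussian noise at the interactions. The results are as follows.
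\begin{itemize}
\item For periodically forced planar oscillators and autonomous three-dimensional ones (theorem \ref{theo:network}),
\[
\Theta=\theta\quad\text{if } c>\max(\lsrb,\lmax/2),\qquad\qquad \Theta=0\quad\text{if } c<\lsrb .
\]
The existence of an SRB measure is not assumed. In any dimension, $\Theta=\theta$ if $c>\max(\htop,\lmax/2)$.
\item The factor $1/2$ is optimal (theorem \ref{theo:half}). There is a planar flow with $\lsrb=\htop=0<\lmax$ for which a drive--response pair has $\Theta=0$ whenever $c<\lmax/2$, although its linearization synchronizes.
\item If ergodic measures have at most one unstable direction, the exact mean square threshold of the linearized network is
\begin{equation}\label{eq:exact}
\beta<\exp\big(-\sup\nolimits_\mu\,(h(\mu)+\lambda(\mu))\big),
\end{equation}
where $h(\mu)$ is the entropy and $\lambda(\mu)$ the positive part of the top Lyapunov exponent (theorem \ref{theo:var}). Under (\ref{eq:exact}), the supremum of the mean square error over initial states and times is $\sigma^{2\theta+o(1)}$. Under the reverse strict inequality, it exceeds every power of $1/\sigma$.
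\end{itemize}

The main tool is a large deviation bound for the stretching of short curves by perturbed maps. It builds on Yomdin's theory \cite{Yom87}, in the form of Burguet's bounded curves \cite{Bur21}, and on the observation of Buzzi, Crovisier and Sarig that no entropy is created while a curve is short \cite{BCS21}. Yomdin's theory was applied to zero-noise limits in \cite{CY05}. The cost $\lambda-h$ of following an invariant measure is classical for uniformly hyperbolic systems \cite{You90}, and so is the time $|\log\sigma|/\lambda$ that noise needs to leave a saddle \cite{Kif81}.

Section \ref{sec:discrete} proves the large deviation bound, and section \ref{sec:hybrid} the three results above. Section \ref{sec:comments} comments on their scope, section \ref{sec:application} returns to the oscillators of \cite{Pha08}, and section \ref{sec:perspectives} lists open questions.

\textbf{Notations} We write $|\cdot|$ for the Euclidean norm and for the Lebesgue measure of a subset of $\R$, $\|\cdot\|$ for operator and supremum norms, and $[\cdot]^+=\max(0,\cdot)$. Shannon entropy is denoted by $H$. Lyapunov exponents are counted with multiplicity. The constant $C$ may change from line to line, and never depends on $\sigma$ or on time. Standard facts on entropy are in \cite{Wal82}. Ruelle's inequality and Oseledets' theorem with its tempered estimates are in \cite{BP07}.

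\section{Discrete systems}
\label{sec:discrete}

Fix positive constants $\Lambda,C_2,C_3,\dots$, and let $\sG$ be the set of $C^\infty$ diffeomorphisms $G$ of $\R^d$ such that $\|(DG)^{\pm1}\|\le e^\Lambda$ and $\|D^iG\|\le C_i$ for all $i\ge2$. Fix $F\in\sG$ and a nonempty compact set $K$ with $F(K)\subset\operatorname{int}K$.

Let $\sM$ be the set of ergodic $F$-invariant probability measures on $K$. For $\mu\in\sM$, let $h(\mu)$ be the entropy and $\lambda(\mu)$ the positive part of the top Lyapunov exponent. With $\sup\emptyset=0$, define
\[
\lmax=\sup_{\sM}\lambda,\qquad
\lsrb=\sup\{\lambda(\mu):h(\mu)=\lambda(\mu)\},\qquad
P(q)=\Big[\sup_{\sM}\big(h+(q-1)\lambda\big)\Big]^+ .
\]
Thus $P(1)=\htop$ is the topological entropy of $F$ on $K$. Some statements use the following hypothesis.
\begin{description}
\item[\textbf{(H1)}] Every $\mu\in\sM$ with $h(\mu)>0$ has exactly one positive exponent.
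\end{description}

This hypothesis is automatic if $d=2$, since Ruelle's inequality for $F$ and $F^{-1}$ gives one exponent of each sign. It is also automatic if $d=3$ and $F$ is the time-$\tau$ map of an autonomous flow, since the flow direction adds a zero exponent. Under \textbf{(H1)}, Ruelle's inequality gives $h\le\lambda$ on $\sM$, and the measures with $h=\lambda>0$ are the ergodic SRB measures \cite{LY85}. We call $q$ \emph{admissible} if $q\ge1$, or if $q>0$ and \textbf{(H1)} holds.

For a sequence $G_0,G_1,\dots$ in $\sG$, put $G^n=G_{n-1}\circ\dots\circ G_0$ and
\[
K_n=\{\bfx:G^k(\bfx)\in K\text{ for }0\le k\le n\},\qquad R_n=\sum_{k<n}\rho(G_k),
\]
where $\rho(G)=\min\big(1,\sup_K(|G-F|+\|DG-DF\|)\big)$. For each $\eps>0$ there is $C$ such that
\begin{equation}\label{eq:unif}
\forall\bfx\in K_n\qquad\|DG^n(\bfx)\|\le C\exp\big((\lmax+\eps)n+CR_n\big).
\end{equation}
Indeed, $\frac1N\log\max_K\|DF^N\|$ converges to the supremum of the top exponents of ergodic measures \cite{Sch98}. By continuity, there are $N$ and $\delta>0$ such that a block of $N$ steps with $\sum\rho\le\delta$ expands by at most $e^{(\lmax+\eps)N}$. There are at most $R_n/\delta$ other blocks.

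We start with a version of the reparametrization lemma of \cite{Bur21}, whose proof we include.

\begin{lemma}[and definition]\label{lemma:tame}
Fix $r\ge2$. A curve $\gamma$ is \emph{tame} on an interval $I$ if $v=\min_I|\gamma'|>0$ and $|I|^{i-1}|\gamma^{(i)}|\le v/10$ on $I$ for $2\le i\le r$.

For each $N\ge1$ there is $\delta\in\,]0,1[$ with the following property. If $G$ is a composition of $N$ maps of $\sG$, and $\gamma$ is tame on $I$ with length at most $\delta$, then $I$ can be divided into at most
\[
D_{r,N}=C(r,d)\,(1+\Lambda N)\,e^{2\Lambda N/(r-1)}
\]
intervals on which $G\circ\gamma$ is tame.
\end{lemma}

Tameness passes to subintervals. It implies that $|\gamma'|$ varies by a factor at most $1.1$, and that each chord is at least $0.8$ times as long as its arc.

\textbf{Proof} Rescale $I$ to $[0,1]$, so that $v\le\delta$, and let $\bfu=(G\circ\gamma)'$. Then $e^{-\Lambda N}v\le|\bfu|\le1.1e^{\Lambda N}v$. For small $\delta$, the chain rule gives
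\[
|\bfu^{(r-1)}|\le e^{\Lambda N}v/10+C(r,N)v^2\le e^{\Lambda N}v .
\]
Cut $[0,1]$ into $\lceil(100e^{2\Lambda N})^{1/(r-1)}\rceil$ equal intervals. Let $\bfU$ be the restriction of $\bfu$ to one of them, with its argument rescaled to $[0,1]$, and let $\bfQ$ be the Taylor polynomial of $\bfU$ of degree $r-2$. Then
\[
|(\bfU-\bfQ)^{(i)}|\le\min|\bfU|/100\qquad(0\le i\le r-1),
\]
and $\max|\bfQ|\le A\min|\bfQ|$ with $A=2e^{2\Lambda N}$.

Let $Z$ be the set of real parts of the roots of the nonzero coordinates of $\bfQ$. It has at most $dr$ points. Put $\Delta(t)=\max(1/A,\min(1,\operatorname{dist}(t,Z)))$. With $C=C(r,d)$, one has
\[
|\bfQ^{(i)}(t)|\le(C/\Delta(t))^i\,|\bfQ(t)|\qquad(i\ge1).
\]
This follows by factoring each coordinate when $\Delta(t)>1/A$, and from the equivalence of norms on polynomials otherwise. A dyadic subdivision around $Z$ gives $O(\log A)$ intervals $J$ with $|J|\le\min_J\Delta/(100C)$. On each of them $|\bfQ|$ varies by a factor at most $e^{1/100}$. Hence, for $1\le i\le r-1$,
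\[
|J|^i|\bfU^{(i)}|\le\big(\max\nolimits_J|\bfQ|+\min|\bfU|\big)/100\le\min\nolimits_J|\bfU|/10,
\]
which is the tameness of $G\circ\gamma$. $\Box$

Consider now a segment $\gamma_0(t)=\bfx+t\bfv$, $t\in[0,1]$, with $0<|\bfv|\le1$. Let $\gamma_k=G^k\circ\gamma_0$ and $g_k=\log|\gamma_k'|$. For integers $0\le j\le n$ and a real $b\ge1$, define
\[
S(j,n,b)=\{t:\gamma_0(t)\in K_n,\quad g_k(t)\le0\ (k\le j),\quad g_k(t)<b\ (k<n),\quad g_n(t)\ge b\}.
\]
The next lemma says that stretching is either rare or accounted for by entropy.

\begin{lemma}\label{lemma:entropy}
Consider a sequence of such data (maps, segment, $j$, $n$, $b$), and write $S=S(j,n,b)$. Assume that $n\to\infty$ and
\[
\frac{R_n}n\to0,\qquad\frac{n-j}n\to\alpha,\qquad\frac bn\to\bar b,\qquad-\frac{\log|S|}n\to\bar a<\infty .
\]
Then there is a nonnegative measure $\vartheta$ on $\sM$, of mass at most $\alpha$, such that
\[
\int h\,d\vartheta\ge\bar b-\bar a,\qquad\int\lambda\,d\vartheta\ge\bar b .
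\]
Under \textbf{(H1)}, it can be chosen so that $\int\lambda\,d\vartheta=\bar b$.
\end{lemma}

\textbf{Proof} If $\bar b=0$, take $\vartheta=0$. Otherwise $\alpha>0$, because $b\le\Lambda(n-j)$. We pass to subsequences freely. The entropy of a finite invariant measure will mean its mass times the entropy of its normalization, so that entropy is additive.

\emph{Step 1: an invariant measure.} Draw $t$ uniformly in $S$, and let $z_k=(\gamma_k(t),\gamma_k'(t)/|\gamma_k'(t)|)$. On $K\times\mathbb S^{d-1}$, let $\hat F$ be the map induced by $F$, and let $\psi(\bfx,\bfu)=\log|DF(\bfx)\bfu|$. Then
\begin{equation}\label{eq:close}
|z_{k+1}-\hat F(z_k)|+|g_{k+1}-g_k-\psi(z_k)|\le C\rho(G_k).
\end{equation}
A weak limit $\hat\mu$ of $\frac1n\sum_{j\le k<n}\operatorname{law}(z_k)$ is therefore $\hat F$-invariant, has mass $\alpha$, and satisfies $\int\psi\,d\hat\mu\ge\bar b$.

Let $\mu$ be its projection on $K$, and let $h(\bfx),\lambda(\bfx)$ refer to the ergodic component of $\bfx$. The Birkhoff average $\chi(\bfx,\bfu)$ of $\psi$ is almost everywhere one of the Lyapunov exponents at $\bfx$. In particular $\int\lambda\,d\mu\ge\bar b$.

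\emph{Step 2: nested partitions.} Fix $\eps>0$. Choose $r$, and then $N$, so large that $\log(3^d+1)$ and $\log(10dD_{r,N})$ are at most $\eps N$. Let $\delta$ be given by lemma \ref{lemma:tame}. We construct partitions of $[0,1]$ such that $\gamma_{lN}$ is tame and has length at most $\delta$ on each interval of level $l$.

Level $0$ consists of $\lceil1/\delta\rceil$ equal intervals. To go from level $l-1$ to level $l$, apply lemma \ref{lemma:tame} and halve each resulting interval. If the image of a half under $\gamma_{lN}$ is longer than $\delta$, divide it further into arcs with lengths in $[\delta/2,\delta]$. The intervals created by this last operation are called \emph{long}. If $I_l$ is the interval of level $l$ containing $t$, then
\begin{equation}\label{eq:size}
\log|I_l|+g_{lN}(t)-\log\delta\le1,\qquad\text{and this quantity is at least $-1$ if $I_l$ is long.}
\end{equation}

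\emph{Step 3: coding.} Tile $\R^d$ by cubes of side $\delta$. Let $s_l$ be the cube containing $\gamma_{lN}(t)$ if $I_l$ is long, and let $s_l=*$ otherwise. Only finitely many cubes meet $K$. By the chord estimate, at most $5d$ of the arcs cut from one half meet a given cube. Thus $I_{l-1}$ and $s_l$ leave at most $10dD_{r,N}\le e^{\eps N}$ possibilities for $I_l$.

Put $l_1=\lfloor j/N\rfloor$ and $l_2=\lfloor n/N\rfloor$. By (\ref{eq:size}), each value of $I_{l_2}$ has probability at most $Ce^{-b}/|S|$, so $H(I_{l_2})\ge b+\log|S|-C$. If $l\le l_1$ and $I_l$ is long, then $\delta/e\le|I_l|\le2^{-l}$, which bounds $l$. The symbols up to level $l_1$ thus have bounded entropy, and
\begin{equation}\label{eq:word}
H(s_{l_1+1},\dots,s_{l_2})\ge b+\log|S|-\eps n-C .
\end{equation}

Let $\zeta_l=\log(|I_{l-1}|/|I_l|)$ if one of $I_l,\dots,I_{l_2}$ is long, and $\zeta_l=0$ otherwise. Since $g_k\le b+\Lambda$ on $S$ for $k\le n$, inequality (\ref{eq:size}) at the last long level gives
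\begin{equation}\label{eq:total}
\textstyle\sum_l\zeta_l\le b+C .
\end{equation}
Moreover, if $I_l$ and $I_{l'}$ are long and $l<l'$, then
\begin{equation}\label{eq:between}
\zeta_i\ge\log2\quad(l<i\le l'),\qquad\Big|\sum_{l<i\le l'}\zeta_i-(g_{l'N}-g_{lN})\Big|\le2 .
\end{equation}

\emph{Step 4: the limiting process.} Let $Y_l=(z_{lN},s_l,\zeta_l)$, extended by a constant for $l>l_2$. We view $\zeta_l$ in $[0,\infty]$, so that the state space is compact. Let $\eta$ be a weak limit of
\[
\frac Nn\sum_{l_1<l\le l_2}\operatorname{law}(Y_l,Y_{l+1},\dots).
\]
It is shift invariant and has mass $\alpha$. By (\ref{eq:close}), its $z$-coordinates form an orbit of $\hat F^N$.

By subadditivity and concavity of $H$, the entropy per symbol of the word in (\ref{eq:word}) is at most, up to $o(1)$, the entropy per symbol of the averaged law of its subwords of any fixed length. The alphabet is finite, so the latter passes to the limit. The symbol process therefore has entropy at least $N(\bar b-\bar a-\eps)$ under $\eta$.

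Let $\eta_1$ be the restriction of $\eta$ to the sequences with infinitely many symbols other than $*$. By recurrence, almost every other sequence has only the symbol $*$. The entropy bound thus holds for $\eta_1$.

Let $\hat\mu_1$ be the average of the images under $\hat F^0,\dots,\hat F^{N-1}$ of the first $z$-marginal of $\eta_1$, and let $\mu_1$ be its projection on $K$. The same construction applied to $\eta$ gives $\hat\mu$, so $\mu_1\le\mu$. Each symbol is $*$ or a cube whose closure contains the current point. Given the cube of that point, it has at most $3^d+1$ values. The entropy of the symbols is then at most $Nh(\mu_1)+\eps N$, whence
\begin{equation}\label{eq:h1}
\int h\,d\mu_1\ge\bar b-\bar a-2\eps .
\end{equation}

For each fixed $l'-l$, conditions (\ref{eq:between}) are closed. By (\ref{eq:close}) they hold $\eta$-almost everywhere, with $g_{l'N}-g_{lN}$ replaced by the corresponding Birkhoff sum of $\psi$. Under $\eta_1$, the Birkhoff average of $\zeta$ therefore equals $N\chi$ and is at least $\log2$. Also $\int\zeta\,d\eta\le N\bar b$, by (\ref{eq:total}) and lower semicontinuity. Hence
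\begin{equation}\label{eq:chi}
\chi>0\quad\hat\mu_1\text{-a.e.},\qquad\int\chi\,d\hat\mu_1\le\bar b .
\end{equation}

\emph{Step 5: conclusion.} The measure $\mu$ does not depend on $\eps$. By step 1 and (\ref{eq:h1}), its ergodic decomposition proves the first assertion.

Assume \textbf{(H1)}. Where $h>0$, the only positive exponent is $\lambda$. By (\ref{eq:h1}) and (\ref{eq:chi}), the function $\varphi_\eps=1_{\{h>0\}}\,d\mu_1/d\mu$ takes values in $[0,1]$ and satisfies
\[
\int\varphi_\eps h\,d\mu\ge\bar b-\bar a-2\eps,\qquad\int\varphi_\eps\lambda\,d\mu\le\bar b\le\int\lambda\,d\mu .
\]
Let $\varphi$ be a weak-$*$ limit of $\varphi_\eps$ in $L^\infty(\mu)$ as $\eps\to0$. Some convex combination $\tilde\varphi$ of $\varphi$ and $1$ has $\int\tilde\varphi\lambda\,d\mu=\bar b$. Take for $\vartheta$ the image of $\tilde\varphi\mu$ under the map that sends a point to its ergodic component. $\Box$

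\begin{theorem}[Stretching of short segments]\label{theo:discrete}
Let $q$ be admissible and $\eps>0$. There is $C$ such that, for every sequence in $\sG$, every segment of length $\sigma\le1$ and every $n\ge0$,
\[
\int_{\{t:\gamma_0(t)\in K_n\}}|\gamma_n'(t)|^q\,dt\le C\exp\big(\eps n+CR_n+P(q)[n-n_\sigma]^+\big),
\qquad n_\sigma=\frac{|\log\sigma|}{\lmax+\eps}.
\]
\end{theorem}

\textbf{Proof} We first show that, for some $C$ and all data,
\begin{equation}\label{eq:ld}
|S(j,n,b)|\le C\exp\big(\eps n/2+CR_n+P(q)(n-j)-qb\big).
\end{equation}
Otherwise, choose a counterexample for each $C=1,2,\dots$. Since $|S|\le1$ and $b\le\Lambda n$, it satisfies $\log C+CR_n\le q\Lambda n$. Thus $n\to\infty$ and $R_n/n\to0$. Along a subsequence, lemma \ref{lemma:entropy} applies with $\bar a\le q\bar b-P(q)\alpha-\eps/2$. On the other hand, it gives
\[
\bar a\ge\bar b-\int h\,d\vartheta\ge\bar b+(q-1)\int\lambda\,d\vartheta-P(q)\alpha\ge q\bar b-P(q)\alpha,
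\]
where the last step uses $\int\lambda\,d\vartheta=\bar b$ if $q<1$. This is a contradiction.

Let now $j\le n$ be the largest integer such that $g_0,\dots,g_j\le0$ on the whole domain of integration. By (\ref{eq:unif}), $n-j\le[n-n_\sigma]^++C(1+R_n)$. For each integer $1\le b\le\Lambda n$, the part of the domain where $b\le g_n<b+1$ is covered by the sets $S(j,n',b)$ with $j<n'\le n$. Multiply (\ref{eq:ld}) by $e^{q(b+1)}$ and sum over $b$ and $n'$. The part where $g_n<1$ contributes at most $e^q$. $\Box$

\section{Hybrid networks}
\label{sec:hybrid}

Let $\bff(\bfx,t)$ be a $C^\infty$ vector field on $\R^d$, $\tau$-periodic in $t$, whose $\bfx$-derivatives of each positive order are bounded. Consider $m\ge2$ oscillators $\bfa_1,\dots,\bfa_m$ governed by
\begin{align}
d\bfa_i&=\bff(\bfa_i,t)\,dt+\sigma\nu\,dW^{(i)},\qquad t\in\,]k\tau,(k+1)\tau[,\label{eq:cont}\\
\bfa_i((k+1)\tau^+)&=\sum\nolimits_jL_{ij}\,\bfa_j((k+1)\tau^-)+\sigma w_k^{(i)} .\label{eq:disc}
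\end{align}
Here $\nu\ge0$ is fixed. The standard Brownian motions $W^{(i)}$ and the standard Gaussian vectors $w_k^{(i)}$ are all independent.

We assume that $\bfL\ones=\ones$, that the eigenvalue $1$ is algebraically simple, and that the other eigenvalues of $\bfL$ have largest modulus $\sqrt\beta=e^{-c}$, with $0<c<\infty$. Let $\pi^T\bfL=\pi^T$ with $\pi^T\ones=1$, and let $\Pi=\mathbf I-\ones\pi^T$. These matrices act on the index $i$. The \emph{mean state} and the \emph{synchronization error} are
\[
\bfx_k=\sum\nolimits_i\pi_i\bfa_i(k\tau^+),\qquad\bfe_k=\big(\bfa_i(k\tau^+)-\bfx_k\big)_{i\le m}.
\]

From now on, $F$ is the time-$\tau$ map of one noise-free oscillator, and $K$ is a trapping region as in section \ref{sec:discrete}. Under $\prob_\bfx$, all the oscillators start at $\bfx\in K$. Let $T$ be the first $k$ with $\bfx_k\notin K$, and let
\[
\theta=\min(1,c/\lmax)\qquad(\theta=1\text{ if }\lmax=0).
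\]

\subsection{The linearized network}

Let $\phi(\bfx,z)$ be the solution at time $\tau$ of $d\bfa=\bff(\bfa,t)dt+dz$, $\bfa(0)=\bfx$, for a continuous path $z$ starting at $0$. Since $\bfa-z$ solves an ordinary differential equation, $\phi$ has bounded first and second derivatives in $(\bfx,z)$, and all the maps $\phi(\cdot,z)$ lie in one class $\sG$.

Let $W_k$ collect the Brownian increments during the $k$-th dwell-time, and put $\omega_k=1+|w_k|+\|W_k\|$. Expanding to first order in $\bfe_k$ and $\Pi W_k$ gives the \emph{linearized network}
\begin{equation}\label{eq:var}
\bfx_{k+1}=G_k(\bfx_k),\qquad\bfe_{k+1}=\big(\bfL\otimes DG_k(\bfx_k)\big)\bfe_k+\sigma\xi_k,
\end{equation}
where
\[
G_k(\bfx)=\phi(\bfx,\sigma\nu\pi^TW_k)+\sigma\pi^Tw_k,\qquad
\xi_k=\Pi w_k+\nu\big(\bfL\otimes\partial_z\phi(\bfx_k,\sigma\nu\pi^TW_k)\big)\Pi W_k .
\]
The $G_k$ are independent and identically distributed in $\sG$, with $\rho(G_k)\le C\sigma\omega_k$. Also $|\xi_k|\le C\omega_k$.

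In the \emph{nonlinear network} (\ref{eq:cont})--(\ref{eq:disc}), the next state $\ones\otimes\bfx_{k+1}+\bfe_{k+1}$ is the one given by (\ref{eq:var}) plus a remainder $\bfr_k$. This remainder depends only on $(\bfx_k,\bfe_k,W_k)$, and
\begin{equation}\label{eq:rem}
|\bfr_k|\le C\big(|\bfe_k|^2+\sigma^2\|W_k\|^2\big).
\end{equation}

The lower bounds for both networks come from trajectories that follow an ergodic measure.

\begin{lemma}\label{lemma:tube}
Let $\mu\in\sM$ have entropy $h$ and exponent $\lambda=\lambda(\mu)>c$. Fix $\eps>0$, and put $\lp=\lambda-c$ and $E=e^{\eps n}$. Consider the linearized network with $0\le\sigma\le E^{-30}$, or the nonlinear one with $0\le\sigma e^{\lp n}\le E^{-30}$. Let
\[
A_n=\{T>n,\ |\bfe_n|\ge\sigma e^{\lp n}E^{-3}\}.
\]
The following hold as $n\to\infty$, uniformly in $\sigma$.
\begin{description}
\item[(a)] If $\sigma e^{\lambda n}\le E^{-30}$, then $\sup_{\bfx\in K}\prob_\bfx(A_n)\to1$.
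\item[(b)] If $\mu$ has exactly one positive exponent, then eventually
\[
\int_K\prob_\bfx(A_n)\,d\bfx\ge e^{(h-\lambda)n}E^{-20d}.
\]
The volume of $\{\bfx\in K:\|DF^n(\bfx)\|\ge e^{\lambda n}E^{-2}\}$ satisfies the same lower bound.
\end{description}
\end{lemma}

The last assertion does not involve the coupling, so it holds whenever $\mu$ has exactly one positive exponent.

\textbf{Proof} Write $\bfy_k=F^k(\bfy)$ and $\Phi_{k,j}=DF^{k-j}(\bfy_j)$. The tempered Oseledets estimates give a set $Y\subset\operatorname{supp}\mu$ with $\mu(Y)>1/2$ such that, for large $n$, all $\bfy\in Y$ and $0\le j\le k\le n$,
\[
E^{-1}e^{\lambda(k-j)}\le\|\Phi_{k,j}\|\le Ee^{\lambda(k-j)}.
\]
In case (b), they also give an invariant splitting $\R^d=\R\bfu_k\oplus V_k$ with $|\bfu_k|=1$ and projections of norm at most $E$, such that $\|\Phi_{k,j}|_{V_j}\|\le E$ and $\Phi_{k,j}\bfu_j=a_{k,j}\bfu_k$ with $a_{k,j}\ge E^{-1}$.

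Put $\delta=E^{-10}$ and $\bfd_k=\bfx_k-\bfy_k$. The \emph{tube} of $\bfy$ is defined by $|\bfd_k|\le\delta$, $0\le k\le n$. For large $n$ it lies in $K$, since $\operatorname{supp}\mu\subset F(K)$. Constants and powers of $n$ will be absorbed into powers of $E$.

\emph{The error inside the tube.} Let $\xi_k^0$ be $\xi_k$ with $\partial_z\phi$ evaluated at $(\bfy_k,0)$. Define the Gaussian process
\[
\tilde\bfe_0=0,\qquad\tilde\bfe_{k+1}=(\bfL\otimes DF(\bfy_k))\tilde\bfe_k+\xi_k^0 .
\]
Its propagator $\bfL^{k-j}\Pi\otimes\Phi_{k,j}$ has norm between $E^{-1}e^{\lp(k-j)}$ and $E^2e^{\lp(k-j)}$. The contribution of $w_0$ to $\tilde\bfe_n$ is independent of the other contributions. Hence the event
\[
\Omega_\bfy=\{\omega_k\le n\text{ for all }k<n,\quad|\tilde\bfe_n|\ge E^{-2}e^{\lp n}\},
\]
which does not depend on the initial state, has probability tending to $1$ uniformly in $\bfy$. We work on this event.

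As long as the mean state is in the tube, and $|\bfe_k|\le\delta$ in the nonlinear case,
\[
\bfe_{k+1}=(\bfL\otimes DF(\bfy_k))\bfe_k+\sigma\xi_k^0+O\big(\delta(|\bfe_k|+\sigma n)\big).
\]
Variation of constants and induction give $|\bfe_k|\le Cn^2E^2\sigma e^{\lp k}\le E^3\sigma e^{\lp k}$. In the nonlinear case this is at most $E^{-27}$, so the extra condition persists. The same formula then gives $|\bfe_n-\sigma\tilde\bfe_n|\le\delta E^6\sigma e^{\lp n}$. Therefore $A_n$ occurs whenever the mean state stays in the tube. Meanwhile,
\begin{equation}\label{eq:base}
\bfd_{k+1}=DF(\bfy_k)\bfd_k+O\big(|\bfd_k|^2+\sigma n+|\bfe_k|^2\big),
\end{equation}
where the term $|\bfe_k|^2$ is absent in the linearized case. In both cases the remainder is $O(\delta^2)$.

\emph{Proof of (a).} Start at $\bfx=\bfy$. Induction on (\ref{eq:base}) gives $|\bfd_k|\le Cn^2E\sigma e^{\lambda k}\le\delta$.

\emph{Proof of (b).} Fix the noise in $\Omega_\bfy$. Write $\bfd_k=t_k\bfu_k+\bfv_k$ with $\bfv_k\in V_k$, and fix $\bfv_0$ with $|\bfv_0|\le\delta^2$. If $|\bfd_i|\le\delta$ for all $i<k$, then (\ref{eq:base}) gives
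\begin{equation}\label{eq:shoot}
|\bfv_k|\le E^3\delta^2,\qquad|t_k/a_{k,j}-t_j|\le E^3\delta^2\quad(j<k),
\end{equation}
and $E^3\delta^2<\delta/4$. Let $J^\pm$ be the set of $t_0\in[-\delta/2,\delta/2]$ such that, for some $k\le n$, one has $\pm t_k>\delta/4$ and $|\bfd_i|<\delta$ for all $i<k$. These two sets are relatively open, contain $\pm\delta/2$ respectively, and are disjoint by (\ref{eq:shoot}). Some $t_0$ thus belongs to neither. For this value, induction gives $|\bfd_k|\le\delta/2$ for all $k\le n$.

On $\{|\bfx-\bfy_k|\le\delta,\ |\bfe|\le\delta\}$, one step of the nonlinear network has Jacobian $\bfL\otimes DF(\bfy_k)+O(\delta)$. The powers of $\bfL$ are bounded and $nE\delta\to0$. By the discrete Gronwall inequality, distances between solutions in the tube grow by a factor at most $CEe^{\lambda n}$. The same holds for the first equation of (\ref{eq:var}). We may therefore move $t_0$ by $\delta E^{-2}e^{-\lambda n}$ without leaving the tube. Integrating over $\bfv_0$, the initial states that stay in the tube have volume at least $\delta^{2d-1}E^{-3}e^{-\lambda n}/C$.

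By Katok's entropy formula \cite{Kat80}, there is $\delta_0>0$ such that, for large $n$, any set of $\mu$-measure above $1/2$ contains at least $e^{(h-\eps)n}$ points whose orbits of length $n$ are $\delta_0$-separated. Take such points in $Y$. Their tubes are disjoint, and summing over them gives the first bound.

Finally, take $\sigma=0$. For $\bfx$ staying in the tube, Gronwall's inequality gives $\|DF^n(\bfx)-\Phi_{n,0}\|\le CnE^2\delta e^{\lambda n}$, which proves the second bound. $\Box$

For the divergence of moments we shall need one more hypothesis.
\begin{description}
\item[\textbf{(H2)}] Every $\mu\in\sM$ with $\lambda(\mu)>c$ has exactly one positive exponent.
\end{description}
It holds, for instance, for planar oscillators with $\operatorname{div}\bff\le0$.

\begin{theorem}[Moments of the linearized error]\label{theo:var}
For the linearized network and $p>0$, let
\[
M_p(\sigma)=\sup_{\bfx\in K}\,\sup_{n\ge0}\ \expect_\bfx\big(|\bfe_n|^p1_{\{T>n\}}\big).
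\]
\begin{description}
\item[(i)] If $p$ is admissible and $P(p)<pc$, then $M_p(\sigma)=\sigma^{p\theta+o(1)}$ as $\sigma\to0$.
\item[(ii)] If \textbf{(H1)} and \textbf{(H2)} hold and $P(p)>pc$, then $\sigma^AM_p(\sigma)\to\infty$ for every $A$.
\end{description}
\end{theorem}

For $p=2$, the inequality $P(p)<pc$ is (\ref{eq:exact}).

\textbf{Proof} \emph{Upper bound in (i).} Let
\[
u_n=\sigma^p\sup_{\bfx\in K}\expect\big(\|DG^n(\bfx)\|^p1_{K_n}(\bfx)\big),\qquad v_n=\|\bfL^n\Pi\|^pu_n .
\]
By (\ref{eq:var}), $\bfe_n$ is the sum over $k<n$ of the vectors $\sigma\xi_k$ propagated by the later maps. These maps are independent of $(\bfx_{k+1},\xi_k)$. On $\{T>n\}$, the $k$-th term thus has $p$-th moment at most $Cv_{n-k-1}$. Hence $M_p\le C(\sum v_n^{1/p})^p$ if $p\ge1$, and $M_p\le C\sum v_n$ if $p<1$.

Fix $0<\eps<(pc-P(p))/4$. For any fixed $C$, dominated convergence gives $\expect e^{C\rho(G_0)}\to1$. So $\expect e^{CR_n}\le e^{\eps n}$ for small $\sigma$ and all $n$, and (\ref{eq:unif}) yields
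\begin{equation}\label{eq:early}
u_n\le C\sigma^p\exp\big(\eps n+p(\lmax+\eps)n\big).
\end{equation}

Given $W_0$, the point $G_0(\bfx)$ is Gaussian with covariance $\sigma^2|\pi|^2\mathbf I$. On a grid of cubes of side $\sigma$, its density is at most $\sigma^{-d}$ times weights of bounded sum. Bound the Jacobian of the subsequent maps by the sum of the norms of its columns. For each column, foliate each cube by segments parallel to the corresponding axis. Theorem \ref{theo:discrete} then yields
\begin{equation}\label{eq:late}
u_n\le C\exp\big(2\eps n+P(p)[n-n_\sigma]^+\big).
\end{equation}

Now $\|\bfL^n\Pi\|^p\le Ce^{(\eps-pc)n}$. If $c>\lmax$, then (\ref{eq:early}) with small $\eps$ gives $M_p\le C\sigma^p$. Otherwise, use (\ref{eq:early}) for $n\le n_\sigma$ and (\ref{eq:late}) for $n\ge n_\sigma$. In both ranges
\[
v_n\le Ce^{(3\eps-pc)n_\sigma}e^{-\eps|n-n_\sigma|}.
\]
Thus $M_p\le C\sigma^{(pc-3\eps)/(\lmax+\eps)}$, and we let $\eps\to0$.

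\emph{Lower bound in (i).} If $\theta=1$, it is enough to consider $\bfe_1$, which contains the independent Gaussian term $\sigma\Pi w_0$. If $\theta<1$, choose $\mu$ with $\lambda=\lambda(\mu)>c$, and apply lemma \ref{lemma:tube}(a) with $n=\lfloor|\log\sigma|/(\lambda+30\eps)\rfloor$. From a suitable initial state, with probability tending to $1$,
\begin{equation}\label{eq:typical}
T>n,\qquad|\bfe_n|\ge\sigma^{(c+33\eps)/(\lambda+30\eps)}/C .
\end{equation}
Let $\eps\to0$ and $\lambda\to\lmax$.

\emph{Proof of (ii).} Choose $\mu$ with $h+(p-1)\lambda>pc$. Since $h\le\lambda$, we have $\lambda>c$, and \textbf{(H2)} applies. Take $n=\lfloor B|\log\sigma|\rfloor$ and $\eps\le1/(30B)$. Lemma \ref{lemma:tube}(b) gives
\[
M_p\ge\frac{\sigma^p}{\operatorname{vol}K}\exp\Big(n\big(h+(p-1)\lambda-pc-(20d+3p)\eps\big)\Big),
\]
and $B$ is arbitrarily large. $\Box$

The next lemma shows that some moment is controlled as soon as $c>\lsrb$. For surface diffeomorphisms, it can also be deduced from \cite{BCS21}.

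\begin{lemma}\label{lemma:srb}
Assume \textbf{(H1)} and $c>\lsrb$. Then $P(q)<qc$ for all sufficiently small $q>0$.
\end{lemma}

\textbf{Proof} Suppose not, and fix $c'\in\,]\lsrb,c[$. There are $q_i\to0$ and $\mu_i\in\sM$ with $h_i+(q_i-1)\lambda_i\ge q_ic'$. Since $h_i\le\lambda_i$, this gives $\lambda_i\ge c'$ and $\lambda_i-h_i\to0$. For large $i$, the measure $\mu_i$ has positive entropy, hence exactly one positive exponent.

Apply the last assertion of lemma \ref{lemma:tube} to $\mu_i$, with $\eps_i\to0$ and $n=n_i$ large. By Fubini's theorem, there is a unit segment parallel to an axis on which $\gamma_0(t)\in K$ and $g_n(t)\ge b=(c'-o(1))n$ for a set of $t$ of measure $e^{-o(n)}$. Here all the maps equal $F$. Splitting this set according to the first time at which $g_k\ge b$, we find $n'\in[b/\Lambda,n]$ with $|S(0,n',b)|\ge e^{-o(n')}$.

Along a subsequence, lemma \ref{lemma:entropy} applies with $\bar a=0$ and $\bar b\ge c'$. It gives $\vartheta$ of mass at most $1$ with $\int h\,d\vartheta\ge\bar b=\int\lambda\,d\vartheta$. Thus $h=\lambda$ almost everywhere for $\vartheta$, and $\bar b\le\lsrb<c'$, a contradiction. $\Box$

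\subsection{The nonlinear network}

For the nonlinear network, define the burst probability
\[
\sB(s,n)=\sup_{\bfx\in K}\prob_\bfx\big(|\bfe_k|\ge\sigma^s\text{ for some }k\le n\big).
\]
The \emph{synchronization exponent} $\Theta$ is the supremum of the $s>0$ for which there is $a>0$ such that $\sB(s,\sigma^{-a})\le\sigma^a$ for all small $\sigma$. It is zero if there is no such $s$.

\begin{theorem}[Synchronization exponent]\label{theo:network}
One has $\Theta=\theta$ if $c>\max(\htop,\lmax/2)$. Under \textbf{(H1)}, one has $\Theta=\theta$ if $c>\max(\lsrb,\lmax/2)$, and $\Theta=0$ if $c<\lsrb$. More precisely, as $\sigma\to0$:
\begin{description}
\item[(i)] For each $s>\theta$, there is $B$ such that $\sB(s,B|\log\sigma|)\to1$.
\item[(ii)] If $q$ is admissible and $P(q)<qc$, then for $1/2<s<\theta$ and $1\le n\le\sigma^{2-4s}$,
\[
\sB(s,n)\le n\,\sigma^{q(\theta-s)-o(1)} .
\]
\item[(iii)] If $\mu\in\sM$ has entropy $h$ and exactly one positive exponent $\lambda$, with $\lambda>c$, then for $0<s<1$,
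\[
\sB\Big(s,\frac{|\log\sigma|}{\lambda-c}\Big)\ge\sigma^{(1-s)\frac{\lambda-h}{\lambda-c}+o(1)} .
\]
\end{description}
\end{theorem}

\textbf{Proof} (i) If $\theta=1$, use $\bfe_1$ as before. Otherwise use (\ref{eq:typical}), which is valid here because lemma \ref{lemma:tube} covers both networks.

(ii) We absorb the remainder into the noise. Let $\tilde\bfr_k=\bfr_k$ if $|\bfe_k|<\sigma^s$ and $\|W_k\|\le\sigma^{s-1}$, and let $\tilde\bfr_k=0$ otherwise. By (\ref{eq:rem}), $|\tilde\bfr_k|\le C\sigma^{2s}$. Since $s<1$, the probability that $\|W_k\|>\sigma^{s-1}$ for some $k<n$ is smaller than every power of $\sigma$. Outside this event, the truncation changes nothing up to and including the first burst.

In (\ref{eq:var}), $w_k$ enters the next state $\ones\otimes\bfx_{k+1}+\bfe_{k+1}$ as the additive term $\sigma w_k$, and $\tilde\bfr_k$ does not depend on $w_k$. The law of the truncated system therefore has density
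\[
Z=\exp\sum_{k<n}\Big(\frac{\tilde\bfr_k^Tw_k}\sigma-\frac{|\tilde\bfr_k|^2}{2\sigma^2}\Big)
\]
with respect to the law of the linearized network. For each $u>1$, successive conditioning gives
\[
\expect Z^u\le\exp\big(Cu^2n\sigma^{4s-2}\big)\le e^{Cu^2}.
\]

For the linearized network, the burst probability is at most $\prob_\bfx(T\le n)+nM_q\sigma^{-qs}$. The first term is smaller than every power of $\sigma$, because $F(K)\subset\operatorname{int}K$. The second is $n\sigma^{q(\theta-s)+o(1)}$ by theorem \ref{theo:var}. By H\"older's inequality,
\[
\sB(s,n)\le C(u)\big(n\sigma^{q(\theta-s)+o(1)}\big)^{1-1/u},
\]
and $u$ is arbitrary.

(iii) Take $0<s'<s$ and $n=\lfloor(1-s')|\log\sigma|/(\lambda-c)\rfloor$. For small $\eps$, lemma \ref{lemma:tube}(b) applies, and $A_n$ implies $|\bfe_n|\ge\sigma^s$. Let $\eps\to0$, then $s'\to s$.

It remains to deduce the values of $\Theta$. By (i), $\Theta\le\theta$. An admissible $q$ with $P(q)<qc$ is given by $q=1$ if $c>\htop$, and by lemma \ref{lemma:srb} if \textbf{(H1)} holds and $c>\lsrb$. If moreover $\theta>1/2$, then (ii) with $a<\min(4s-2,q(\theta-s)/2)$ shows that $\Theta\ge s$ for all $s\in\,]1/2,\theta[$. Finally, if \textbf{(H1)} holds and $c<\lsrb$, then (iii) applies to a measure with $h=\lambda$. Its lower bound is then $\sigma^{o(1)}$, so $\Theta=0$. $\Box$

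\begin{corollary}\label{cor:ms}
Assume that $\theta>1/2$ and that $P(q)<qc$ for some $q\ge4\theta/(2\theta-1)$. If $n/|\log\sigma|\to\infty$ and $n=\sigma^{-o(1)}$, then the nonlinear network satisfies
\[
\sup_{\bfx\in K}\expect_\bfx\Big(\max_{k\le n}\min(1,|\bfe_k|^2)\Big)=\sigma^{2\theta+o(1)} .
\]
If \textbf{(H1)} holds and $\lsrb<\lmax$, the assumption is satisfied for all $c$ close enough to $\lmax$.
\end{corollary}

\textbf{Proof} The lower bound follows from (i). For the upper bound, apply (ii) on a fine finite grid of values of $s$ in $]1/2,\theta[$. Up to an arbitrarily small loss in the exponent, errors of size $\sigma^s$ contribute $\sigma^{2s+q(\theta-s)}\le\sigma^{2\theta}$, and errors above the largest grid level contribute $\sigma^{q(\theta-1/2)}\le\sigma^{2\theta}$.

For the last assertion, $P(q)-q\lmax$ is convex and nonpositive on $[0,\infty[$, hence nonincreasing. It is negative for small $q>0$ by lemma \ref{lemma:srb}. Thus $P(5)<5\lmax$, and $q=5$ works for $c$ near $\lmax$. $\Box$

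\subsection{The factor $1/2$ is optimal}

The restriction $c>\lmax/2$ reflects an actual instability. Averaging two nearby states on a curved separatrix produces a state off the separatrix, at a distance quadratic in the error. The next passage near a saddle amplifies this distance. Finite amplitude instabilities of linearly stable synchronization are known for coupled maps \cite{CT05}. Here the instability is triggered by arbitrarily weak noise, in a smooth flow without chaos.

\begin{theorem}[Nonlinear loss of synchronization]\label{theo:half}
There are a $C^\infty$ autonomous planar vector field and a trapping disc $K$ for which, with $\tau=1$, one has $\lmax=1$, $\lsrb=\htop=0$, and the following holds. Let $0<c<1/2$, $\nu=0$ and
\[
\bfL=\begin{pmatrix}1&0\\1-e^{-c}&e^{-c}\end{pmatrix}.
\]
Then $M_1(\sigma)=\sigma^{c+o(1)}$, but for each $s_0>0$ there is $B$ such that $\liminf_{\sigma\to0}\sB(s_0,B|\log\sigma|)>0$. In particular $\Theta=0$.
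\end{theorem}

\textbf{Proof} \emph{The oscillator.} In coordinates $(u,v)$, take $\dot u=u$, $\dot v=-3v$ on $[-10,10]^2$. Let $\Gamma$ be a convex loop, smooth except at the origin, that leaves along the positive $u$-axis and returns along the positive $v$-axis. It coincides with these axes in the square. Extend the field so that $\Gamma$ is a homoclinic loop, and so that some compact arc of strictly positive curvature takes more than one unit of time to traverse.

The return map on the inner side of $\Gamma$ is $u\mapsto O(u^3)$, and orbits on the outer side escape along the negative $u$-axis. A thin neighborhood of $\Gamma$ thus contains no closed orbit and no other equilibrium. Multiply the field by a nonnegative smooth cutoff, supported in this neighborhood and equal to $1$ near $\Gamma$. Far away, add an inward radial field, so that a large disc $K$ is trapping.

By the Poincar\'e--Bendixson theory, all recurrent points are equilibria. The Jacobian of the field vanishes at each of them except the saddle. This gives the stated invariants, and theorem \ref{theo:var} gives $M_1$.

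\emph{The induction.} Call the two oscillators $\bfa$ and $\bfb$, and put $\bfd=\bfb-\bfa$. One step reads
\[
\bfa^+=F(\bfa)+\sigma w,\qquad\bfb^+=F(\bfa)+e^{-c}(F(\bfb)-F(\bfa))+\sigma w' .
\]
Write $X\lesssim\sigma^s$ if $|X|\le\sigma^{s-\eps}$ with probability tending to $1$ for each $\eps>0$. Write $X\approx\sigma^s$ if also $|X|\ge\sigma^{s+\eps}$ in the same sense. These relations, as well as tightness, survive conditioning on events whose probabilities are bounded below.

At a stopping time, say that the pair is \emph{of type} $s\in\,]0,1]$ if $v(\bfa)\in[e^{-4},1]$ with probability tending to $1$, $u(\bfa)/\sigma$ is tight, $u(\bfd)\approx\sigma^s$, and $\bfd\to0$ in probability. Starting from $\bfa=\bfb=(0,1)$, the pair is of type $1$ after one step. We follow a pair of type $s$ once around the loop, and put $r=s-1+c<1/2$.

\emph{Passage near the saddle.} Count time from the stopping time, and let $n=\lfloor|\log\sigma|\rfloor$. The recursion is linear near the two half-axes. It gives $u(\bfa_n)=\sigma e^n\zeta$, where $\zeta$ is a tight variable plus an independent Gaussian variable with variance bounded above and below. Condition on $\zeta\in[1,2]$, an event whose probability is bounded below. Then $\bfa$ stays within $o(1)$ of the half-axes in probability, $u(\bfa_n)\in[1/e,2]$, and $v(\bfa_n)/\sigma$ is tight.

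As long as $\bfd$ is small, $u(\bfd_k)=e^{(1-c)k}(u(\bfd_0)+\sigma\zeta_k')$. Before conditioning, $\zeta_k'$ is Gaussian, independent of the past, with variance bounded above and below for $k\ge1$. The linear recursion thus gives $u(\bfd_n)\approx\sigma^r$ and $v(\bfd_n)\lesssim\sigma$. If $r\le0$, the error reaches $\sigma^{s_0}$ by time $n$, since the recursion remains valid until it does, and we are done.

\emph{Passage along the loop.} Suppose $r>0$. After a bounded number of steps, $\bfa$ is back near the incoming axis with $v(\bfa)\in[e^{-4},1]$. During these steps $\bfd\approx\sigma^r$. Let $\Delta$ be the signed distance to this part of $\Gamma$, positive inside. It equals $v$ near the outgoing axis and $u$ near the incoming one. Since $\Gamma$ is invariant, $\Delta\circ F=J\Delta$ with $J$ smooth and positive. Hence $\Delta(\bfa)/\sigma$ remains tight.

On $\Gamma$, the Hessian of $\Delta$ is $-\kappa\,\mathbf t\mathbf t^T$, where $\mathbf t$ is the unit tangent and $\kappa\ge0$ the curvature. Evaluate both at the point of $\Gamma$ nearest to $F(\bfa)$. Taylor's formula along the chord from $F(\bfa)$ to $F(\bfb)$ gives
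\[
\Delta(\bfb^+)=e^{-c}J(\bfb)\Delta(\bfb)+\tfrac12e^{-c}(1-e^{-c})\,\kappa\,\big(\mathbf t^T(F(\bfb)-F(\bfa))\big)^2+X,
\qquad X\lesssim\sigma^{\min(1,3r)} .
\]
Initially $\Delta(\bfb)\lesssim\sigma$, and $2r<\min(1,3r)$. So $\Delta(\bfb)\lesssim\sigma^{2r}$ throughout. The normal component of the chord is then negligible, and the squared factor is $\approx\sigma^{2r}$. All the curvature terms are nonnegative, and $\kappa$ is bounded below at one step at least. Therefore $u(\bfd)=\Delta(\bfb)-\Delta(\bfa)\approx\sigma^{2r}$ on return.

The pair is now of type $2r=2(s-1+c)\le s-(1-2c)$. The case $r\le0$ thus occurs after a bounded number of turns. Each turn lasts $O(|\log\sigma|)$ steps and has conditional probability bounded below. $\Box$

\section{Comments}
\label{sec:comments}

\subsection{Contraction and robustness}

Without noise, transverse displacements are propagated by $\bfL^n\Pi\otimes DF^n(\bfx)$. By \cite{Sch98}, they decay exponentially and uniformly on $K$ exactly when $c>\lmax$. This is equivalent to contraction in some continuous state-dependent metric: sum the squared norms of the future displacements.

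It was suggested in \cite{Pha08} that the robustness of contracting systems to noise may be tied to their exponential stability. Theorem \ref{theo:network}(i) gives a converse for the networks considered here. An error of order $\sigma$, uniformly in the initial state, is possible only if $c\ge\lmax$. Below this threshold, synchronization can survive, but with an exponent smaller than $1$.

\subsection{Initial states and time horizon}

The exponent $\theta$ describes the worst initial state. The noise needs about $|\log\sigma|/\lmax$ steps to push the mean state away from the most unstable orbits. During this time the error grows from $\sigma$ to $\sigma^{c/\lmax}$. Theorem \ref{theo:discrete} shows that further growth is polynomially unlikely when $P(q)<qc$ for an admissible $q$. Other initial states may have smaller errors.

Theorem \ref{theo:var} is uniform in time up to the exit from $K$, whereas theorem \ref{theo:network} is not. By theorem \ref{theo:network}(iii), bursts of size $\sigma^s$, with $s$ arbitrarily small, can have polynomial probability. What follows a large burst depends on the dynamics far from the synchronization subspace, about which we have assumed nothing.

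\section{Application: periodic and chaotic oscillators}
\label{sec:application}

Consider the pattern generator of \cite{Pha08}. Each of its three oscillators obeys $\dot z=(1+i)z-|z|^2z$, which we cut off outside a large disc. The interaction replaces $\bfa_j$ by $(1-\gamma)\bfa_j+\gamma\bfR\bfa_{j+1}$, where $0<\gamma<1$ and $\bfR$ is the rotation by $2\pi/3$. We take the measurement noises to be independent. In the variables $\bfR^{j-1}\bfa_j$, the network has the form (\ref{eq:cont})--(\ref{eq:disc}), with a circulant matrix $\bfL$ and $\beta=3\gamma^2-3\gamma+1$.

Take $K=\{|z|\le2\}$. The ergodic measures lie at the origin or on the unit circle, so $\lmax=\tau$ and $\htop=0$. Theorem \ref{theo:network} gives
\[
\Theta=\min\Big(1,\frac{\log(1/\beta)}{2\tau}\Big)\qquad\text{whenever }\beta<e^{-\tau}.
\]
The condition $\beta<e^{-2\tau}$ of \cite{Pha08} is thus necessary, up to the case of equality, for an error of order $\sigma$ from all synchronized initial states. Phase-locking with a smaller exponent persists at least up to $\beta=e^{-\tau}$. For $\tau=0.1$, the smallest gains reaching these two values are $\gamma\simeq0.065$ and $\gamma\simeq0.033$.

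If instead $K=\{1/2\le|z|\le2\}$, then $\lmax=0$ and $\Theta=1$ for every $\gamma\in\,]0,1[$. The loss in the exponent is due entirely to initial states near the unstable equilibrium.

The same theorem covers chaotic oscillators. After a cutoff far from the trapping region, it applies to the Lorenz system and to the periodically forced Duffing and van der Pol oscillators (coupled once per forcing period), at all parameter values for which a trapping region exists. Hypothesis \textbf{(H1)} is automatic for them, so the structure of their attractors need not be known.

\section{Perspectives}
\label{sec:perspectives}

The following questions are left open:
\begin{itemize}
\item determining $\Theta$ for a given oscillator when $\lsrb<c\le\lmax/2$, where theorem \ref{theo:half} shows that connecting orbits can matter,
\item treating the critical cases $c=\lsrb$ and $P(p)=pc$,
\item finding the exact thresholds for oscillators with several unstable directions,
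\item extending the analysis to couplings that act on only some coordinates, as in observers with partial measurements.
\end{itemize}

\end{document}
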